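# Tight additive guarantees for resource loading with variable intensities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the resource loading problem, non-preemptive orders share one resource, and the intensity of each order may vary over time between fixed bounds. Song, Kis and Leus described the convex hull of the plans of a single order and found that the resulting formulation is very strong in practice. We determine its worst-case integrality gap when there are no precedence constraints.

Suppose there are $n$ orders and $H$ periods, an order lasts at most $L$ periods and uses at most $\Delta$ units of capacity per period, and extra capacity costs $\sigma$ per unit. We round the linear relaxation in randomized polynomial time at an expected additional cost of $O(\sigma\Delta H\sqrt{\log\min\{n,L\}})$. This is optimal up to a constant factor, for every fixed ratio between the upper and lower intensity bounds. The algorithm has to revise the intensities, since choosing among the plans of a fractional solution can cost $\Omega(\sigma\Delta H\sqrt n)$. We also give a deterministic rounding that does not increase the tardiness cost and raises the load of each period by $O(\Delta\log n\,(\log\log H)^2)$. An increase of $\Omega(\Delta\log n)$ can be unavoidable.

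**Keywords:** capacity planning, variable intensities, integrality gap, discrepancy, rounding

## 1 Introduction

In the resource loading problem (RLP), $n$ orders compete for one resource during periods $t=1,\dots,H$, and period $t$ has regular capacity $C_t$. Order $j$ has work content $p_j$, release period $r_j$, due period $d_j$ and intensity bounds $0<LB_j\le UB_j\le1$. A *plan* for order $j$ consists of an interval $I\subseteq\{r_j,\dots,H\}$ and a *profile* $x\in\mathbb R^H$ that vanishes outside $I$ and satisfies

$$p_jLB_j\le x(t)\le p_jUB_j\quad(t\in I),\qquad \sum_t x(t)=p_j .$$

The tardiness cost of this plan is $w_j(\max I-d_j)^+$. We assume that every order has a plan. A *schedule* selects one plan per order, and its *load* $\ell$ is the sum of the selected profiles. The objective is the total tardiness cost plus $\sigma\sum_t(\ell_t-C_t)^+$, and $\mathrm{OPT}$ denotes its minimum. We put $\Delta=\max_jp_jUB_j$ and let $L$ be the greatest length of the interval of a plan.

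Song, Kis and Leus [15] introduced the execution-interval formulation of the RLP, which is stronger than the usual time-indexed models. They added cuts that describe the convex hull for each individual order, and their experiments show that the outcome is very effective. Their theorems do not say how far the resulting bound can be from $\mathrm{OPT}$ once the orders interact through the capacities. Without the cuts, it can be very far.

**Example 1.** Take $H=4$ and $n$ identical orders with $p_j=10$, $r_j=1$, $d_j=4$, $LB_j=0.4$ and $UB_j=0.9$, and let $C=n\,(2,2,2,4)$. Without cuts, the relaxation has value zero: give weight $1/2$ to each of the intervals $\{1,2\}$ and $\{3,4\}$, with intensities $(0.2,0.2,0.2,0.4)$. However, every plan lasts two periods and satisfies $x(4)\le1.5\,x(3)$. Total work equals total capacity, so a schedule that uses $Z$ units of extra capacity has $4n-Z\le1.5\,(2n+Z)$. Hence $\mathrm{OPT}\ge0.4\,\sigma n$.

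Let $\mathrm{LP}$ be the value of the relaxation with the cuts. Our main result is

$$\mathrm{OPT}-\mathrm{LP}=O\!\left(\sigma\Delta H\sqrt{\log\min\{n,L\}}\right),$$

together with a rounding algorithm and a matching lower bound. We also bound the largest overload of a single period, to within a factor $(\log\log H)^2$ of the best possible. Additive guarantees are the natural ones here, since it is NP-hard to decide whether $\mathrm{OPT}=0$.

Hans [9] and Kis [10] developed exact methods for preemptive resource loading, and Talla Nobibon et al. [16] classified the complexity of many special cases. We know of no earlier bound on the integrality gap in [15], apart from what general tools give. The Shapley–Folkman argument [1] leaves at most $H+1$ orders split between plans. Independent rounding [13] of these orders then costs $O(\sigma\Delta H\sqrt{\min\{n,L\}})$. Our theorem replaces $\min\{n,L\}$ by its logarithm.

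Related guarantees are known for jobs of fixed shape. Davoudi, Chen and Qin [7] round a convex relaxation for such jobs with an error that does not depend on their number. For non-preemptive machine minimization, multiplicative guarantees appear in [5, 17], and [6] proves hardness when each job has a discrete set of intervals. Variable intensities raise a different difficulty. A profile can be an arbitrary vector between the two bounds, so the interval structure that controls rounding errors for rectangular jobs is lost. Example 2 below shows that no choice among the given profiles repairs this.

We use several established ideas from discrepancy theory:

- the reduction to repeated halving of Lovász, Spencer and Vesztergombi [12], used for scheduling in [2];
- the release of sparse constraints by Beck and Fiala [3];
- the grouping argument of Bohus [4];
- Haar expansions in the manner of Roth [14];
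- the avoidance of large eigenvalues, as in [11].

The new ingredient is an analysis of the errors that remain after the intensities have been re-optimized.

Section 2 recalls the formulation and reduces rounding to a choice between pairs of plans. Section 3 proves the main bound, and Section 4 treats the peak load. Section 5 contains the lower bounds, and Section 6 concludes.

## 2 The relaxation and its rounding

We write $x(S)=\sum_{t\in S}x(t)$ and $\|\cdot\|$ for the Euclidean norm. Inside asymptotic bounds, $\log x$ means $\max\{1,\log_2x\}$. Polynomial time refers to $n$, $H$ and the encoding length of the data.

### 2.1 Execution-interval formulation

Let $\mathcal E_j$ be the set of intervals of plans of order $j$. The relaxation has nonnegative variables $a_{jI}$ for $I\in\mathcal E_j$, $y_{jt}$ and $z_t$:

$$
\begin{aligned}
\min\ &\sum_j\sum_{I\in\mathcal E_j}w_j(\max I-d_j)^+a_{jI}+\sigma\sum_tz_t\\
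\text{s.t. }&\sum_Ia_{jI}=1,\qquad\sum_ty_{jt}=1,\qquad z_t\ge\sum_jp_jy_{jt}-C_t,\\
&\sum_{t\in S}y_{jt}\ge\sum_Ia_{jI}\max\{LB_j|I\cap S|,\ 1-UB_j|I\setminus S|\}\qquad\forall j,\ S\subseteq\{1,\dots,H\}.
\end{aligned}
$$

The last line contains the cuts (42) of [15]. We call a feasible solution a *fractional schedule*. Its load in period $t$ is $\sum_jp_jy_{jt}$, and its tardiness cost is the first term of the objective.

**Proposition 1** ([15], Lemma 1 and Theorems 1 and 4). *The relaxation can be solved in polynomial time. For any fractional schedule, maximum-flow computations yield plans $(I,x_{jI})$ such that $p_jy_j=\sum_Ia_{jI}x_{jI}$ for all $j$.*

### 2.2 Reduction to pairs

In Sections 2.2–4 we scale the work so that $\Delta=1$. Suppose we are given $m$ pairs of plans, where pair $j$ consists of two plans of one order, with profiles $x_j^+$ and $x_j^-$. Put $\bar\ell=\frac12\sum_j(x_j^++x_j^-)$. A *halving* selects one plan of each pair, and may replace it by any plan of that order with the same interval. Its *excess* is the vector $(\ell'-\bar\ell)^+$, where $\ell'$ is the resulting load.

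A fractional schedule is rounded by repeated halving [12]. Let $k$ be minimal with $2^k\ge nH^2$. Round the weights in Proposition 1 down to multiples of $2^{-k}$, and give the remaining weight of each order to its plan of least tardiness cost. This does not increase the tardiness cost, and it changes the load of each period by at most 1.

Each order is now represented by the average of $2^k$ plans. Pair these up and apply a halving, and repeat until one plan per order remains. If $e_\kappa$ is the excess of the halving with $n2^\kappa$ pairs, then

$$\text{final load}\ \le\ \text{initial load}+\mathbf 1+\sum_{\kappa=0}^{k-1}2^{-\kappa}e_\kappa .\tag{1}$$

To keep encoding lengths polynomial, we round the profiles after each re-optimization to a fixed grid. Its mesh is at most $1/(n2^k)$ and divides all $p_j$, $p_jLB_j$ and $p_jUB_j$. This can be done without changing totals or violating bounds. It adds $O(1)$ per period to an excess, which all estimates below absorb.

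The freedom to replace profiles is essential.

**Example 2.** Split the horizon into two blocks, and index the periods of each block by the vectors $\theta\in\{\pm1\}^n$. Order $j$ has work content $2^{n+1}$ and may use between 1 and 3 units per period. Its two plans occupy the first and the second block, each with profile $2+\theta_j$. If we choose between them according to signs $\chi_j$ and keep the profiles, the error in the first block is $\sum_j\chi_j+\frac12\sum_j\chi_j\theta_j$. Its mean absolute value is $\Omega(\sqrt n)$ for every $\chi$. The errors over the whole horizon sum to zero, so the total excess is $\Omega(H\sqrt n)$.

### 2.3 Two basic tools

**Lemma 1.** *Let each item $\alpha$ of a finite family have a set $v_\alpha$ of periods, a rate $u_\alpha\ge0$ and a size $s_\alpha\in[0,|v_\alpha|]$. For any $c\in\mathbb R_+^H$, one can find in polynomial time vectors $x_\alpha\in[0,1]^{v_\alpha}$ with $x_\alpha(v_\alpha)=s_\alpha$ such that*

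$$\sum_t\Big(\sum_\alpha u_\alpha x_\alpha(t)-c_t\Big)^+\le\max_S\Big\{\sum_\alpha u_\alpha\big(s_\alpha-|v_\alpha\setminus S|\big)^+-c(S)\Big\}.$$

*Proof.* Join a source to $\alpha$ with capacity $u_\alpha s_\alpha$, join $\alpha$ to each $t\in v_\alpha$ with capacity $u_\alpha$, and join $t$ to a sink with capacity $c_t$. A minimum cut has capacity $\min_S\{c(S)+\sum_\alpha u_\alpha\min(s_\alpha,|v_\alpha\setminus S|)\}$. The right-hand side of the claim is therefore the supply that a maximum flow leaves unrouted. Distribute this supply over the unused capacity of the arcs $(\alpha,t)$. □

A coordinate of $\xi\in[-1,1]^m$ is *fractional* if it lies in $(-1,1)$.

**Lemma 2.** *Let the set $F$ of fractional coordinates of $\xi$ have at most $2^r$ elements. Suppose we are given at most $2^r/4$ homogeneous linear equations and a positive semidefinite form $Q$ on $\mathbb R^F$. Then there is a random $\delta\in\mathbb R^F$ with mean zero that always satisfies the equations and $Q(\delta)\le16\operatorname{tr}Q$, and such that $\xi+\delta\in[-1,1]^m$ has at most $2^{r-1}$ fractional coordinates.*

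*Proof.* Require in addition that $\delta$ be orthogonal to the $\lfloor2^r/4\rfloor$ leading eigenvectors of $Q$, or to all eigenvectors if there are fewer. Together with $\xi+\delta\in[-1,1]^m$, the equations define a polytope that contains $0$. Write $0$ as a convex combination of vertices, and sample a vertex accordingly.

There are at most $2^{r-1}$ equations, which bounds the number of fractional coordinates at a vertex. The remaining eigenvalues are at most $4\operatorname{tr}Q/2^r$, and $\|\delta\|^2\le4\cdot2^r$. □

Rational approximations of the eigenvectors change only the constant 16, so $\delta$ can be sampled in expected polynomial time.

## 3 Total use of non-regular capacity

We fix $m$ pairs and construct a random halving with small total excess. By adding unused periods, we may assume that $H$ is a power of two.

We express the excess as a maximum over sets $S$ of periods. The expression is a linear rounding error minus a credit for the work that can be moved out of $S$. We then expand the error in two scales, the length of a time block and the resolution within it. At fine resolutions, a set $S$ can collect only an exponentially small part of the error without paying for it in credit.

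### 3.1 Atoms and a cut bound

The *nodes* of level $i$ are the $2^i$ dyadic intervals of length $H2^{-i}$. The interval of a plan is the disjoint union of the maximal nodes that it contains. The restrictions of its profile to these nodes are its *pieces*. A plan has at most two pieces per level, so a pair has at most four.

**Lemma 3.** *In polynomial time, we can change the profiles without changing $\bar\ell$ or any interval, so that the following holds. The periods of each node $v$ can be numbered $1,\dots,|v|$ in such a way that all pieces at $v$ are nonincreasing.*

*Proof.* At each node, minimize the sum of the squares of all entries of its pieces. In doing so, keep the total of each piece, the sum of the pieces in each period, and the intensity bounds. This is a convex quadratic program.

Suppose two pieces $x,x'$ of a minimizer satisfy $x(t)>x(t')$ and $x'(t)<x'(t')$. Moving a little work from $t$ to $t'$ in $x$, and the same amount back in $x'$, would decrease the objective. Hence, of any two periods, one dominates the other in all pieces. □

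We call these numbers *positions*. They depend on the node and need not follow the order of time. Intervals such as $[1,s]$ below are sets of positions.

A piece $x$ at $v$ can be written as $\sum_{s=1}^{|v|}(x(s)-x(s+1))\mathbf 1_{[1,s]}$, where $x(|v|+1)=0$. Each term is an *atom* $\alpha$, with *size* $s_\alpha=s$ and *rate* $u_\alpha=x(s)-x(s+1)\ge0$. The rates of a piece sum to at most 1.

We may replace $\mathbf 1_{[1,s_\alpha]}$ by any vector in $[0,1]^v$ with sum $s_\alpha$. The piece then keeps its total and stays between its former minimum and maximum, so we still have a plan.

Let $\chi\in\{\pm1\}^m$ select the plans. Define $\varphi_j=\frac12(x_j^+-x_j^-)$ and $b=\sum_j\chi_j\varphi_j$. For a set $S$ of periods and a node $v$, put

$$\omega_v(s)=\min\big\{|[1,s]\cap S|,\ |(s,|v|]\setminus S|\big\}=|[1,s]\cap S|-(s-|v\setminus S|)^+ .$$

Let $\Omega(S)$ be the sum of $u_\alpha\omega_v(s_\alpha)$ over all atoms $\alpha$ of selected plans, where $v$ is the node of $\alpha$. Lemma 1, applied to these atoms with $c=\bar\ell$, gives a halving with

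$$\text{total excess}\ \le\ \max_S\{b(S)-\Omega(S)\}.\tag{2}$$

Let $\varphi_{j,i}$ be the part of $\varphi_j$ that comes from pieces of level $i$, and let $b_i=\sum_j\chi_j\varphi_{j,i}$. Then

$$\|\varphi_{j,i}\|_1\le2H2^{-i},\qquad\|\varphi_{j,i}\|^2\le H2^{-i}.\tag{3}$$

The levels with $2^i>m$ therefore contribute at most $4H$ to $b(S)$ altogether. Levels with $H2^{-i}>L$ have no pieces. From now on we consider only the remaining levels. They are consecutive, and there are at most $D=1+\log_2\min\{m,L\}$ of them.

### 3.2 Bands, guards and tests

Divide the positions of a node $v$ into $2^q$ equal intervals, called *bands of depth $q$*. For a band $B$ with $|B|\ge2$, let $h_B$ be $+1$ on its first half, $-1$ on its second half, and zero elsewhere. The functions $h_B$ and $\mathbf 1_v$ form an orthogonal basis of $\mathbb R^v$. We assign depth 0 to $\mathbf 1_v$.

Let $\Pi_{i,q}$ be the orthogonal projection onto the span of the depth-$q$ basis functions of all nodes of level $i$. We consider $(i,q)$ only when such functions exist. Set

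$$\lambda_q=3q+12,\qquad W_q=2000(q+1)^3,\qquad G_q=\big(2+16(q+1)^2\big)W_q,\qquad\varepsilon_q=2^{-\lfloor q/2\rfloor}.$$

Fix $q\ge1$. A *zone* of $v$ is a band of depth $\lfloor q/2\rfloor$, so it has $\varepsilon_q|v|$ positions. A *tail* of $v$ is the union of some number of its last zones, possibly none.

The atoms of a zone are the atoms at $v$ whose size lies in that zone, whether selected or not. Sort them by size. If their total rate is at least $G_q$, the zone has two *guards*:

- the left guard is the shortest initial segment of rate at least $G_q$;
- the right guard is the shortest final segment of rate at least $G_q$.

Each guard has rate less than $G_q+1$. Let $s_L$ be the largest size in the left guard and $s_R$ the smallest size in the right guard. A band of depth $q$ in the zone is *safe* if it is contained in $(s_L,s_R]$. A zone without guards has no safe bands.

For an atom $\alpha$ of $x_j^\pm$, write $\xi_\alpha=\pm\xi_j$. The *tests of type $(i,q)$* are the following linear forms in $\xi\in\mathbb R^m$.

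- For each depth-$q$ basis function at level $i$, take its coefficient in $\sum_j\xi_j\varphi_{j,i}$. For $h_B$, the *support* of this test consists of the atoms at that node with size in $B$. For $\mathbf 1_v$, it consists of all atoms at $v$.
- For each guard at level $i$, if $q\ge1$, take the sum of $u_\alpha\xi_\alpha$ over the guard. Its support is the guard.

Every test has the form $\sum_\alpha\theta_\alpha u_\alpha\xi_\alpha$, summed over its support, with $|\theta_\alpha|\le1$. There are at most $3\cdot2^{i+q}$ tests of type $(i,q)$, and each atom lies in at most three of their supports.

A test of type $(i,q)$ is *crowded* if the atoms in its support that belong to currently fractional pairs have total rate greater than $W_q$. A pair has total rate at most 4 on each level. Thus, with $N$ fractional pairs, at most $12N/W_q$ tests of type $(i,q)$ are crowded.

### 3.3 The rounding procedure

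Start with $\xi=0$, and run rounds $r=\lceil\log_2m\rceil,\dots,1,0$. Before round $r$, at most $2^r$ coordinates are fractional. It is convenient to regard every other integer $r$ as a round in which nothing happens.

Round $r$ adds a vector $\delta^r$ to $\xi$, and we put $b_i^r=\sum_j\delta_j^r\varphi_{j,i}$. The *window* of $(i,q)$ consists of the $\lambda_q$ rounds with

$$i-q<r\le i+2q+12 .$$

We obtain $\delta^r$ from Lemma 2, with the following equations.

**(a)** Every test of type $(i,q)$ with $r>i+2q+12$ keeps its value.

**(b)** Every crowded test of type $(i,q)$ keeps its value if $r$ is in the window of $(i,q)$.

**(c)** If $q\ge1$ and $r$ is in the window of $(i,q)$, then $(\Pi_{i,q}b_i^r)(U)=0$ for every tail $U$ of every node of level at most $i-\lambda_q$. Tails here are those defined for this $q$.

For given $r$ and $q$, at most $\lambda_q$ levels have $r$ in their window. All nodes that occur in (a) or (c) have level less than $r-2q-12$. The number of equations is therefore at most

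$$2^r\Big(\sum_{q\ge0}3\cdot2^{-q-12}+\sum_{q\ge0}\frac{12\lambda_q}{W_q}+\sum_{q\ge1}\lambda_q2^{-3q/2-12}\Big)<\frac{2^r}4 .$$

As the quadratic form we take

$$Q(\delta)=\sum_{i\ge r}(3/2)^{i-r}\Big\|\sum_j\delta_j\varphi_{j,i}\Big\|^2 .$$

By (3), its trace on the fractional coordinates is at most $4H$. Hence

$$\|b_i^{\,i-d}\|^2\le64H(2/3)^d\qquad(d\ge0).\tag{4}$$

After round 0, the vector $\xi$ is a sign vector $\chi$. The process is a martingale, so $\mathbb E\chi=0$.

Each test is zero before its window, by (a). Within the window, it stays zero as long as it is crowded. Once it is no longer crowded, its fractional support has rate at most $W_q$, and no coordinate moves by more than 2 in total. Consequently,

$$\text{every test of type }(i,q)\text{ has absolute value at most }2W_q\text{ at the end of its window.}\tag{5}$$

Let $X_{i,q}$ be the sum of $\Pi_{i,q}b_i^r$ over the window of $(i,q)$. The rounds before the window contribute nothing to $\Pi_{i,q}b_i$, so

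$$\sum_ib_i=\sum_q\sum_iX_{i,q}+\sum_{d\ge0}R_d,\qquad R_d=\sum_i\Big(\sum_{q\le d}\Pi_{i,q}\Big)b_i^{\,i-d}.\tag{6}$$

The summands of $R_d$ come from different rounds and are therefore orthogonal in expectation. By (4), $\mathbb E\|R_d\|^2\le64DH(2/3)^d$. The Cauchy–Schwarz inequality gives

$$\sum_{d\ge0}\mathbb E\|R_d\|_1=O(H\sqrt D).\tag{7}$$

### 3.4 The error at a fixed depth

Fix $q$, and omit it from $X_{i,q},\lambda_q,W_q,G_q,\varepsilon_q$. The symbol $\lesssim$ hides a factor bounded by a fixed polynomial in $q+1$.

Call a sequence $(V_i)$ of random vectors *adapted* if $V_i$ is determined at the end of the window of $(i,q)$ and has conditional mean zero at its start. Let $V^*(t)$ be the maximum of $|\sum_{i\in J}V_i(t)|$ over all intervals $J$ of levels.

**Lemma 4.** *If $(V_i)$ is adapted, then $\mathbb E\|V^*\|^2\le16\lambda\sum_i\mathbb E\|V_i\|^2$.*

*Proof.* Levels in one residue class modulo $\lambda$ have disjoint windows. In decreasing order of $i$, their vectors form a martingale difference sequence. Within a class, an interval sum is the difference of two partial sums. Apply Doob's $L^2$ inequality to each class and each coordinate, and combine the $\lambda$ classes by Cauchy–Schwarz. □

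The sequence $(X_i)$ is adapted, and $|X_i(t)|\le4W$ by (5). Therefore

$$\mathbb E\|X^*\|^2\lesssim DH.\tag{8}$$

This is enough for $q=0$. For the rest of this subsection, let $q\ge1$.

Call a node of level $i$ *clean* if, at the end of the window of $(i,q)$, no fractional pair has a piece there. At that time at most $2^{i-q}$ pairs are fractional, so at most $4\cdot2^{i-q}$ nodes of level $i$ are not clean. At a clean node, the tests do not change after the window. By (5), the selected atoms of each of its guards have total rate at least

$$G/2-W=8(q+1)^2W.\tag{9}$$

**Lemma 5.** *There are adapted sequences $(Y_i)$ and $(N_i)$ with $X_i=Y_i+N_i$ and $\mathbb E\|N_i\|^2\lesssim\varepsilon H$. Moreover, $Y_i$ is a linear combination of the functions $h_B$ of safe bands at clean nodes of level $i$, with coefficients at most $4W$ in absolute value.*

*Proof.* Write $X_i=\sum_B\beta_Bh_B$, where $|\beta_B|\le2W$.

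First consider the unsafe bands of one zone. If the zone has guards, then every unsafe band, except the at most two that contain $s_L$ or $s_R$, lies entirely before $s_L$ or entirely after $s_R$. The support of its test is then contained in a guard. If the zone has no guards, all its atoms together have rate less than $G$. In either case,

$$\sum_{B\text{ unsafe in the zone}}|\beta_B|\le4W+4(G+1).$$

Level $i$ has $2^i/\varepsilon$ zones, and its bands have $H2^{-i-q}$ positions. The unsafe part of $X_i$ therefore has squared norm $\lesssim2^{-q}H/\varepsilon\le\varepsilon H$. We put this part into $N_i$.

Now let $B$ be a safe band of a node $v$, and condition on the history before the window. Let $\pi$ be the probability that $v$ is not clean. Let $\mu$ be the mean of $\beta_B$ given that $v$ is clean, with $\mu=0$ if $\pi=1$. Define the coefficient of $h_B$ in $Y_i$ as

$$\beta'_B=\mathbf 1_{\{v\text{ clean}\}}(\beta_B-\mu).$$

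It has mean zero, and $|\beta'_B|\le4W$. Since $\beta_B$ also has mean zero, $(1-\pi)|\mu|\le2W\pi$. Thus

$$\mathbb E(\beta_B-\beta_B')^2\le4W^2\pi+(1-\pi)\mu^2\le8W^2\pi .$$

At most a fraction $4\cdot2^{-q}$ of the nodes are not clean. The safe bands therefore contribute at most $32W^22^{-q}H$ to $\mathbb E\|N_i\|^2$. □

Fix a set $S$ of periods. For a node $v$, let $c=|v\setminus S|$. The two terms in the definition of $\omega_v(s)$ differ by $s-c$, so

$$\omega_v(s)=|[1,s]\cap S|\quad(s\le c),\qquad\omega_v(s)=|(s,|v|]\setminus S|\quad(s\ge c).$$

The function $\omega_v$ changes by at most 1 between consecutive positions.

Call $v$ *sharp* if $\omega_v(c)<2\varepsilon|v|$. The set $S\cap v$ differs from $(c,|v|]$ in exactly $2\omega_v(c)$ positions. Hence a sharp node has a tail $U_v$ with

$$|(S\cap v)\,\triangle\,U_v|\le5\varepsilon|v|.\tag{10}$$

Let $\Omega_v(S)$ be the part of $\Omega(S)$ that comes from atoms at $v$.

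**Lemma 6.** *For every node $v$ of level $i$,*

$$Y_i(S\cap v)\le\frac{\Omega_v(S)}{2(q+1)^2}+4W\varepsilon|v|\cdot\mathbf 1_{\{v\text{ sharp}\}}.$$

*Proof.* We may assume that $v$ is clean. Put $M=\varepsilon|v|$. Consider a zone $\Gamma=(a,a+M]$ with guards, and let $Z$ be the union of its safe bands. On $\Gamma$, the vector $Y_i$ is supported in $Z$ and sums to zero. Therefore

$$Y_i(S\cap\Gamma)\le4W\zeta,\qquad\zeta=\min\{|Z\cap S|,\,|Z\setminus S|\}\le M .$$

We look for a guard all of whose atoms satisfy $\omega_v(s_\alpha)\ge\zeta$.

- If $a+M\le c$, the atoms of the right guard have $s_R\le s_\alpha\le c$. Hence $\omega_v(s_\alpha)\ge|Z\cap S|$.
- If $a\ge c$, the atoms of the left guard have $c<s_\alpha\le s_L$. Hence $\omega_v(s_\alpha)\ge|Z\setminus S|$.
- If $a<c<a+M$ and $v$ is not sharp, every atom of the zone has $\omega_v(s_\alpha)\ge\omega_v(c)-M\ge M$.

In each case, (9) shows that the atoms of $\Gamma$ contribute at least $8(q+1)^2W\zeta$ to $\Omega_v(S)$. This pays for $Y_i(S\cap\Gamma)$ at the stated rate.

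At most one zone is left, and only when $v$ is sharp. It contributes at most $4WM$. □

**Proposition 2.** *For every $q\ge1$,*

$$\mathbb E\max_S\Big\{\sum_iX_i(S)-\frac{\Omega(S)}{2(q+1)^2}\Big\}\lesssim H\sqrt{\varepsilon D}.$$

*Proof.* Fix $S$, and let $\mathcal V$ be the family of inclusion-maximal sharp nodes. These nodes are disjoint. If $t$ lies in a node of $\mathcal V$ of level $i$, put $\tau(t)=i+\lambda$. Otherwise put $\tau(t)=\infty$. Then

$$\sum_iX_i(S)=\sum_{t\in S}\sum_{i<\tau(t)}Y_i(t)+\sum_{t\in S}\sum_{i<\tau(t)}N_i(t)+\sum_{t\in S}\sum_{i\ge\tau(t)}X_i(t).$$

*First sum.* The condition $i<\tau(t)$ is constant on each node of level $i$, so this sum runs over whole nodes. Each sharp node among them lies inside a node of $\mathcal V$, fewer than $\lambda$ levels below it. These sharp nodes have total length at most $\lambda H$. By Lemma 6, the sum is at most

$$\frac{\Omega(S)}{2(q+1)^2}+4W\varepsilon\lambda H .$$

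*Second sum.* This is at most $\|N^*\|_1\le\sqrt H\,\|N^*\|$.

*Third sum.* Let $v\in\mathcal V$ have level $i_0$. By the equations (c), $X_i(U_v)=0$ for all $i\ge i_0+\lambda$. We may therefore replace the indicator of $S\cap v$ by its difference from the indicator of $U_v$. By (10), these differences are supported on at most $5\varepsilon H$ periods altogether. The sum is thus at most $\sqrt{5\varepsilon H}\,\|X^*\|$.

Apart from the term with $\Omega(S)$, these three bounds do not depend on $S$. Lemmas 4 and 5 give $\mathbb E\|N^*\|^2\lesssim\varepsilon DH$. Together with (8), this proves the claim. □

### 3.5 The integrality gap

**Theorem 1.** *Let a fractional schedule have tardiness cost $T$ and load $\ell$. In expected polynomial time, one can sample a schedule whose expected tardiness cost is at most $T$ and whose load $\ell'$ satisfies*

$$\mathbb E\sum_t(\ell'_t-\ell_t)^+=O\!\left(\Delta H\sqrt{\log\min\{n,L\}}\right).$$

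*In particular, $\mathrm{LP}\le\mathrm{OPT}\le\mathrm{LP}+O(\sigma\Delta H\sqrt{\log\min\{n,L\}})$.*

*Proof.* Consider one halving, and substitute (6) into (2). Use (7) for the vectors $R_d$, use (8) for depth 0, and use Proposition 2 for the other depths. We have $\Omega(S)\ge0$ and $\sum_{q\ge1}1/(2(q+1)^2)<1$, so $\Omega(S)$ covers all depths at once. The series $\sum_q\operatorname{poly}(q)\,2^{-q/4}$ converges. Hence the expected total excess is $O(H\sqrt D)$.

Since $\mathbb E\chi=0$ and intervals never change, the halving preserves the tardiness cost in expectation. Now (1) gives the bound on the load, because

$$\sum_{\kappa\ge0}2^{-\kappa}\sqrt{\log\min\{n2^\kappa,L\}}=O\!\left(\sqrt{\log\min\{n,L\}}\right).$$

The last assertion follows from $(\ell'_t-C_t)^+\le(\ell_t-C_t)^++(\ell'_t-\ell_t)^+$. □

The proof never uses the form of the tardiness cost. It applies to arbitrary costs and restrictions on the interval of each order. If the numbers $p_j$, $p_jLB_j$, $p_jUB_j$ and $C_t$ are integers, a final minimum-cost flow makes all profiles integral without increasing the cost. The bound on the gap thus also holds when workers are indivisible.

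## 4 Peak load

We now bound the excess of every period separately.

**Theorem 2.** *Let a fractional schedule have tardiness cost $T$ and load $\ell$. A deterministic polynomial-time algorithm finds a schedule with tardiness cost at most $T$ whose load satisfies*

$$\ell'_t\le\ell_t+O\big(\Delta\log n\,(\log\log H)^2\big)\qquad\text{for all }t.$$

*Proof.* By (1), it suffices to find a halving of $m$ pairs that does not increase the tardiness cost and has excess $O(\log m\,(\log\log H)^2)$ in every period.

Give the plans of pair $j$ the weights $(1\pm\xi_j)/2$, starting from $\xi=0$. While $N\ge4$ pairs are fractional, we impose at most $N/2$ linear equations on the change of their coordinates and move to a vertex. This at least halves $N$. We then adjust the profiles. It remains to choose the equations so that such a round raises the weighted load by $O((\log\log H)^2)$ in each period.

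*A tree for the current round.* The $4N$ endpoints of the fractional plans, regarded as points between periods and listed with multiplicity, cut the horizon into $4N+1$ possibly empty segments. Append empty segments to obtain the leaves of a complete binary tree with at most $10N$ leaves.

Decompose the fractional plans into pieces at maximal nodes of this tree. There are at most $4N$ pieces at each height. A node of height $i$ has at most $2^{i+1}$ pieces, since each of them belongs to a plan with an endpoint between two leaves of the parent node.

*The error at one node.* Let $e$ be a piece at a node $v$, with intensity bounds $l_e$ and $l_e+u_e$ in units of work. Keep its total fixed. The least amount of work that it can place in a set of $s$ periods of $v$ has the form

$$g_e(s)=l_es+u_e(s-k_e)^+,\qquad0\le k_e\le|v|.$$

Let $\delta_e\in[-1,1]$ be the change in its weight, and put $\psi_v(s)=\sum_e\delta_eg_e(s)$. Suppose that

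$$|\psi_v(s)|\le\eta_vs\qquad(s=1,\dots,|v|).$$

For every $S\subseteq v$, the sum of the values $g_e(|S|)$ under the new weights is then at most the old load of these pieces on $S$, plus $\eta_v|S|$. Subtract the lower bounds and apply Lemma 1. The pieces at $v$ can thus be rearranged so that their load rises by at most $\eta_v$ in each period.

*Heights $i\ge i_0$.* Choose a grid in $[1,|v|]$ that contains both ends and has two properties: consecutive points have ratio at most $1+2^{-i/2}$, and at most $2^{i/4}$ of the numbers $k_e$ lie strictly between consecutive points. A grid of $O(2^{i/2}\log H+2^{3i/4})$ points suffices. Impose $\psi_v=0$ at these points.

Between consecutive points $s'<s''$, the function $g_e$ equals its linear interpolant unless $s'<k_e<s''$. In that case it differs from the interpolant by at most $s''-s'$. We may therefore take $\eta_v=2^{-i/4}$.

There are at most $10N/2^i$ nodes of height $i$. For a suitable $i_0=O(\log\log H)$, all heights $i\ge i_0$ together require at most $N/10$ equations.

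*Heights $i<i_0$.* At each node, sort the pieces by $k_e$ and divide them into groups of $80i_0$ consecutive pieces, with at most one incomplete group. For each complete group, impose $\sum\delta_el_e=0$ and $\sum\delta_eu_e=0$. This requires at most $N/10$ equations in all. The slope of $\psi_v$ is then at most $160i_0$ in absolute value, and $\psi_v(0)=0$. We may take $\eta_v=160i_0$.

One more equation keeps the tardiness cost constant, and $N/5+1\le N/2$. Each period lies in one node of each height, so its load rises by $O(i_0^2)$ in the round. After $O(\log m)$ rounds, at most three pairs are fractional. For these we select the plan with the smaller tardiness cost. □

## 5 Lower bounds

### 5.1 Tightness for every fixed intensity ratio

Nested windows are a standard source of integrality gaps in machine minimization [5]. Orders with variable intensities could cancel the errors that such windows create. We prevent this by alternating the capacities.

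**Theorem 3.** *For every rational $\rho\ge1$ there is a constant $c_\rho>0$ with the following property. For arbitrarily large $H$, there are instances with $n\le H$, with $UB_j=\rho LB_j$ for all $j$, and with $\mathrm{LP}=0$, such that:*

*(i) $\mathrm{OPT}\ge c_\rho\,\sigma\Delta H\sqrt{\log H}$;*

*(ii) every schedule without tardiness exceeds the capacity of some period by at least $c_\rho\,\Delta\log H$.*

*Proof.* Let $K$ be a sufficiently large absolute constant divisible by 8, and let $H=K^D$. Divide the horizon recursively into $K$ equal parts. For each node $v$ of levels $0,\dots,D-1$, create an order that is released at the start of $v$ and due at its end. It has work content $(1+\rho)|v|/4$ and may use between 1 and $\rho$ units per period. Thus $\Delta=\rho$ and $n\le H$.

Odd periods have capacity $\rho D/2$, and even periods have capacity $D/2$. Choose the tardiness weights so large that an optimal schedule has no tardiness.

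For an interval $I$, let $\bar x_I$ be $\rho$ on its odd periods and 1 on its even periods. Give each order weight $1/2$ on each half of its node, with these profiles. The load then equals the capacity, so $\mathrm{LP}=0$.

Now consider a schedule without tardiness, with intervals $I_v\subseteq v$ and profiles $x_v$.

*Part (ii).* Each $I_v$ has length at least $|v|/4$, so it contains a child of $v$. Descending through such children, we reach an even period that lies in $D$ of the intervals. Its load is at least $D$, which exceeds its capacity by at least $D/2$.

*Part (i).* Let $e$ be the load minus the capacity. Its entries sum to zero, so the schedule costs $\sigma\|e\|_1/2$. The intensity bounds give

$$\|x_v-\bar x_{I_v}\|_1\le\rho+\rho\,x_v(\text{even})-x_v(\text{odd}).$$

Since $\rho\,C(\text{even})=C(\text{odd})$, summation over $v$ yields

$$A:=\sum_v\|x_v-\bar x_{I_v}\|_1\le\rho n+\rho\|e\|_1 .$$

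Comparing the totals of $x_v$ and $\bar x_{I_v}$ shows that $|I_v|$ differs from $|v|/2$ by at most $\|x_v-\bar x_{I_v}\|_1+1$. Shorten or extend $I_v$ to an interval $I'_v\subseteq v$ of length exactly $|v|/2$. Let $f_i$ be the sum of $\mathbf 1_{I'_v}-\frac12\mathbf 1_v$ over the nodes of level $i$. Then

$$\Big\|\sum_if_i\Big\|_1\le\|e\|_1+2A+n\le(1+2\rho)\|e\|_1+3\rho n.\tag{11}$$

To bound the left-hand side from below, choose a period uniformly at random. Let $E_k$ denote averaging over the nodes of level $k$, where level $D$ consists of single periods.

The functions $g_i=E_{i+1}f_i$ are martingale differences bounded by $1/2$. On all but at most two children of each node of level $i$, we have $|g_i|=1/2$. Hence $g=\sum_ig_i$ satisfies $\mathbb Eg^2\ge D/8$. Azuma's inequality gives $\mathbb Eg^4=O(D^2)$. By Hölder's inequality,

$$\mathbb E|g|\ge(\mathbb Eg^2)^{3/2}/(\mathbb Eg^4)^{1/2}\ge c_0\sqrt D,$$

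where $c_0>0$ does not depend on $K$.

For $k\ge1$, the function $(E_{i+k+1}-E_{i+k})f_i$ vanishes on all but a fraction $2K^{-k}$ of the nodes of level $i+k$. Its mean square is therefore at most $K^{-k}/2$. For fixed $k$, these functions are orthogonal as $i$ varies. It follows that

$$\mathbb E\Big|\sum_if_i-g\Big|\le\sum_{k\ge1}\sqrt{DK^{-k}/2}\le\sqrt{2D/K}.$$

For large $K$, the left-hand side of (11) is thus at least $c_0H\sqrt D/2$. Since $n\le H$, part (i) follows for all sufficiently large $D$. □

### 5.2 Hardness of the peak guarantee

For the peak load, a nearly logarithmic loss is unavoidable for any efficient algorithm, under a standard complexity assumption. The proof uses a recursive composition in the spirit of [6].

**Proposition 3.** *Suppose a deterministic polynomial-time algorithm, on every instance with $\mathrm{OPT}=0$, finds a schedule without tardiness that exceeds each capacity by $o(\Delta\log n/\log\log n)$. Then every problem in NP can be solved in time $2^{O(N^\gamma)}$ on inputs of length $N$, for every $\gamma>0$.*

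*Proof.* Single-machine sequencing with integer release times and deadlines is strongly NP-complete [8]. Take an instance with $k$ jobs and polynomially bounded horizon $P$.

If it is infeasible, then in every placement of the jobs within their windows, even with real start times, two jobs overlap for at least $1/k$ time units. Otherwise, sort the jobs by start time and delay the $i$-th by $(i-1)/k$. This removes all overlaps, and rounding the start times down to integers gives a feasible sequence.

Put $K=2kP$ and $H=K^D$, and divide the horizon recursively into $K$ equal parts. In each node of levels $0,\dots,D-1$, place a copy of the instance scaled to the length of that node. Each job becomes an order that uses exactly one unit per period. Every period has capacity $D$.

If the sequencing instance is feasible, then $\mathrm{OPT}=0$. If it is not, then in any schedule without tardiness, each node has a child that is covered by two of its own orders. Descending through these children, we reach a period with load at least $2D$.

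For $D=\lceil K^\gamma\rceil$ we have $\log n/\log\log n=O(D/\gamma)$. For large $K$, the assumed algorithm therefore distinguishes the two cases, in time $2^{O(K^\gamma\log K)}$. Since $\gamma>0$ is arbitrary, the claim follows. □

## 6 Conclusions

For the RLP with one resource and independent orders, the cuts of Song, Kis and Leus reduce the worst-case integrality gap from at least linear in $n$ to $\Theta(\sigma\Delta H\sqrt{\log\min\{n,L\}})$. The upper bound holds for arbitrary intensity ranges and is attained by an efficient rounding algorithm. It depends on re-optimizing the intensities after the intervals have been selected. A second algorithm bounds the overload of every period, within a factor $(\log\log H)^2$ of what rounding can achieve.

Our constants are large, and we have not tested the algorithms computationally. It remains open whether the factor $(\log\log H)^2$ can be removed, how the gap behaves when $UB_j/LB_j$ grows with the instance, and what guarantees are possible under precedence constraints.
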